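\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\MoM}{\operatorname{MoM}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Covariate Selection for Multivariate Treatments\\ without Outcome Regression or Sparse Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confounders and outcome predictors must often be selected from a very large set of covariates before a treatment effect can be estimated. For multivariate treatments that follow a Gaussian linear model, Chen and Zhou (2023) screen with the generalised covariance measure. Their theory requires fast estimates of two nonparametric regressions, a first step that finds every confounder, and a low dimensional target set. We remove these three requirements. When the covariates that affect the treatment are independent, with unknown laws, our procedure recovers the target set exactly at the minimax signal level $\sqrt{\log p/n}$ for $p\ge n$. The outcome needs only a finite variance, the instruments may be arbitrarily many and arbitrarily weak, and the target set may have size of order $n/\log p$. We also determine how large the conditioning set can be. With $d$ independent conditioning covariates and an unrestricted outcome model, the minimax error for estimating all $p$ conditional covariances is $\sqrt{\log p/n}+\exp\{-\Theta(\sqrt{n\log n/d})\}$, provided $\log p\le n^{1-\delta}$. The parametric rate therefore persists up to $d\asymp n/\log n$, and no polynomial rate is possible beyond that order. Finally, we prove exact selection and an oracle property for the prior adaptive lasso with a growing target set.
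\end{abstract}

\noindent\textbf{Keywords}: adaptive lasso; covariate selection; deconvolution; generalised covariance measure; multivariate continuous treatments

\section{Introduction}

An observational study with many pretreatment variables has to decide which of them to adjust for. Omitting a common cause of treatment and outcome biases the estimated effect, while adjusting for a variable that drives only the treatment inflates its variance (Brookhart et al., 2006). It is customary to distinguish four classes of covariates:
\begin{enumerate}
\item confounders ($\cC$), which enter both the treatment equation and the outcome equation;
\item predictors ($\cP$), which enter only the outcome equation;
\item instruments ($\cI$), which enter only the treatment equation;
\item spurious variables ($\cS$), which enter neither.
\end{enumerate}
The target is $\cA=\cC\cup\cP$. The hard part is to tell instruments from confounders. An instrument is associated with the outcome marginally, and it remains so given the treatment, which is a collider. The association disappears once the confounders are conditioned on too. A large target set thus forces a large conditioning set.

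For a binary treatment, Shortreed and Ertefaie (2017) used a linear outcome model to weight the adaptive lasso of Zou (2006). Tang et al.\ (2023) reached ultra-high dimensions with a model-free statistic; see also Bald\'e and Ghosh (2023). The selection theorem of Tang et al.\ assumes that the estimated importance of each target covariate has a positive limit and that of every other covariate tends to zero. For multivariate continuous treatments, Chen and Zhou (2023) proposed the double screening prior adaptive lasso, based on the generalised covariance measure (GCM) of Shah and Peters (2020). Their Theorem 1 states a uniform deviation bound, sure screening and ranking consistency. Their Theorem 2 states that the lasso step discards $\cI\cup\cS$ and has an oracle limit law. They leave a high dimensional target set as an open problem.

The obstacle is their condition (A3). It asks that the mean squared errors of two regressions on the conditioning variables, one of the covariate and one of the outcome, have product $o_p(n^{-1})$. Such conditions are standard for the GCM (Shah and Peters, 2020; Niu et al., 2024). If the outcome regression cannot be learned and the other regression has $d$ parameters, the product bound gives an error of $\sqrt{d/n}$. Better results are known for related problems. Shah and B\"uhlmann (2023) exploit a linear covariate regression, but here that regression is in general nonlinear because it conditions on the treatment. In the partially linear model, Gu et al.\ (2026) reduce the stochastic error of a general learner to its square, which is $d/n$ for $d$ parameters; Gu (2026) and Hu and Simchi-Levi (2026) settle the case of two learners. For the average treatment effect with a logistic propensity score and no outcome model, Su et al.\ (2023) attain the root-$n$ rate for $d$ up to about $n^{2/3}$.

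This paper shows that the treatment model of Chen and Zhou makes the outcome regression unnecessary. We construct a modified GCM that has the parametric rate for $d$ up to order $n/\log n$, and we prove that no estimator can go further. We then obtain sure screening, ranking consistency and exact selection at the optimal signal level, with no sparsity or minimal signal condition on the treatment model. The selection result assumes that the covariates affecting the treatment are independent. The estimation result allows dependence, at a cost that we quantify.

Several ingredients are borrowed. The first step is a marginal version of double selection (Belloni et al., 2014). Cancelling Gaussian error with imaginary Gaussian noise goes back at least to Stefanski (1989), and frequency cutoffs for analytic functions are familiar in errors-in-variables models (Taupin, 2001). Bias removal combined with Gaussian concentration is used for smooth functionals by Koltchinskii and Zhilova (2021) and Zhou and Li (2019). We also use medians of means (see Lugosi and Mendelson, 2019) and Lindeberg's replacement method.

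Section 2 sets out the model, Section 3 describes the procedure, and Section 4 states the results. Section 5 discusses their limits. All proofs are in the Appendix.

\section{Notation and Assumptions}

We observe $n$ independent copies of $(Y,T,X)\in\R\times\R^q\times\R^p$. Fix $q\ge1$, $\kappa\in(0,1/4]$, $\nu\ge1$ and $L\ge2$. The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on these four numbers. Everything else may vary with $n$, which is assumed to exceed such a constant. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_2$ for the $L^2$ norm, $\cW$ for the Wasserstein distance of order one, and $G$ for an independent $N(0,1)$ variable.

\medskip\noindent
\textbf{Assumption 1 (Treatment model)}: $T=B'X+\epsilon$, where $\epsilon\sim N_q(0,\Sigma)$ is independent of $X$ and $\Sigma\succeq\kappa I$.

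\medskip\noindent
\textbf{Assumption 2 (Scaling and tails)}: $\E X_k=0$, $\E X_k^2=1$, $\E T_j^2\le1$ and $\E Y^2\le1$. Moreover, $\E XX'\succeq\kappa I$ and $\E e^{u'X}\le e^{\nu^2|u|^2/2}$ for all $u\in\R^p$.

\medskip
Let $B_k\in\R^q$ be the $k$th row of $B$, written as a column, and put $b_k=\Sigma^{-1}B_k$ and $r_k=B_k'b_k$. The two assumptions give
\begin{equation}\label{eq:B}
\|B\|_F^2\le q/\kappa,\qquad r_k\le\bar r:=q/\kappa^2.
\end{equation}

\noindent
\textbf{Assumption 3 (Causal diagram)}: The sets $\cC,\cP,\cI,\cS$ partition $\{1,\dots,p\}$, with $\cC\cup\cI=\{k:B_k\ne0\}$ and $\E(Y\mid T,X)=\mu(T,X_\cA)$ for some measurable $\mu$. The vector $X_\cP$, the vector $X_\cS$ and the individual variables $X_k$, $k\in\cC\cup\cI$, are mutually independent.

\medskip
The diagram of Chen and Zhou makes the four classes independent of one another. Assumption 3 adds independence within $\cC$ and within $\cI$. All their simulation designs satisfy Assumptions 1--3 after rescaling, for a suitable $\kappa$.

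For $M\subseteq\{1,\dots,p\}$ put $Z_k^M=(T,X_{M\setminus\{k\}})$ and $J_k=1\{|X_k|\le L\}$, and define
\begin{equation}\label{eq:rho}
\rho_k(M)=\E\big[J_kY\{X_k-\E(X_k\mid Z_k^M,J_k=1)\}\big],\qquad \rho_k=\rho_k(\cC\cup\cI).
\end{equation}
If $|X_k|\le L$, then $\rho_k(M)=\E\operatorname{Cov}(X_k,Y\mid Z_k^M)$ is the numerator of the population GCM. For an unbounded covariate it is the same quantity on the window $[-L,L]$. We work with the numerator because the denominator involves the outcome regression.

\section{Double Screening without Outcome Regression}

Split the sample into four folds of size $m=\lfloor n/4\rfloor$, and choose a resolution $\tau\in[m^{-1/2},1/e]$. On a given fold, $\MoM$ denotes the median of the averages over $\lceil m\tau^2\rceil$ disjoint blocks of equal, maximal size. The two screening steps use the first three folds.

\subsection{Independence screening}

On the first fold, let $\hat\pi_k$ be the empirical law of those values of $X_k$ that lie in $[-L,L]$ (the point mass at $0$ if there are none), and let $\hat x_k$ be its mean. Let $\hat\alpha_k$ be the average of $X_kT$, and put $\hat\beta_k=\MoM(J_kX_kY)-\hat x_k\MoM(J_kY)$. We retain
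\begin{equation}\label{eq:M}
\hat M=\{k:\ |\hat\alpha_k|>2\tau\ \text{ or }\ |\hat\beta_k|>10L\tau\}.
\end{equation}
The second criterion catches the predictors, and also those confounders whose effect on the treatment is too small to detect.

\subsection{Conditional independence screening}

For a law $\pi$ on $[-L,L]$ and $r\ge0$, define
\[
\Lambda(z;r,\pi)=\frac{\int xe^{xz-rx^2/2}\,\pi(dx)}{\int e^{xz-rx^2/2}\,\pi(dx)}.
\]
Let $\pi_k^M$ be the conditional law of $X_k$ given $X_{M\setminus\{k\}}$ and $J_k=1$. If $M$ contains every $j$ with $B_j\neq0$, Bayes' formula gives
\begin{equation}\label{eq:bayes}
\E(X_k\mid Z_k^M,J_k=1)=\Lambda(z_k;r_k,\pi_k^M),\qquad
z_k=b_k'\Big(T-\sum_{j\ne k}B_jX_j\Big)=r_kX_k+b_k'\epsilon .
\end{equation}
Least squares estimates the index $z_k$ with an error of order $\sqrt{|M|/n}$, which is too large to ignore. The main part of this error is Gaussian with an estimable variance, so we remove its effect by deconvolution.

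Given a set $M$, regress $T$ on $X_M$ in the second fold. Denote the design matrix by $\bX$, the coefficient matrix by $\hat B$ and the unbiased residual covariance by $\hat S$. Set $\hat B_k=0$ for $k\notin M$, and put $\hat b_k=\hat S^{-1}\hat B_k$ and $\hat r_k=\hat B_k'\hat b_k$. If an inverse fails to exist, all statistics below are set to zero. Let
\begin{equation}\label{eq:tuning}
d=\max(|M|,\log n),\qquad \bar w=\frac{16\nu^2\bar rd}{\kappa m},\qquad \omega=\Big\{\frac{\log(1/\tau)}{2\bar w}\Big\}^{1/2}.
\end{equation}
With the de la Vall\'ee Poussin kernel $\cV_\omega(z)=(\cos\omega z-\cos2\omega z)/(\pi\omega z^2)$, define for $z\in\mathbb C$ and $u,v\in\R$
\[
\Lambda^\omega(z;r,\pi)=\int_\R\Lambda(t;r,\pi)\cV_\omega(z-t)\,dt,\qquad
\Lambda_v(u;r,\pi)=\E\Lambda^\omega(u+\sqrt v\,G;r,\pi).
\]
Here $\sqrt v=\mathrm i\sqrt{-v}$ for $v<0$. The function $\Lambda_v$ is real by the symmetry of $G$.

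For an observation in the third fold, let $\hat e=T-\hat B'X_M$ and $h=X_M'(\bX'\bX)^{-1}X_M$. For $a\in[0,\bar r]$ put
\begin{equation}\label{eq:R}
R_k(a)=J_k\{Y-\hat g_k(Z_k^M)\}\Big[X_k-\Lambda_{a-\min(\hat r_kh,\,\bar w)}\big((\hat r_k+a)X_k+\hat b_k'\hat e;\ \hat r_k+a,\ \hat\pi_k\big)\Big],
\end{equation}
and let $\hat\rho_k(a)=\MoM\{R_k(a)\}$. The function $\hat g_k$ is an optional outcome fit from the first fold.

For selection we take $M=\hat M$ and $\hat g_k=0$, and rank the covariates by
\begin{equation}\label{eq:Theta}
\hat\Theta_k=1\{k\in\hat M\}\max_{a\in\mathcal G}|\hat\rho_k(a)|,\qquad \mathcal G=\{0,\tau,2\tau,\dots\}\cap[0,\bar r].
\end{equation}
The parameter $a$ deals with the instruments that \eqref{eq:M} misses. Together they may account for a fixed share of the variance of $T$, so that $\hat S$ overestimates $\Sigma$. We show that, up to an error of order $\tau$, every value of $a$ gives zero outside $\cA$, while some value of $a$ gives $\rho_k$ inside $\cA$.

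\subsection{Prior adaptive lasso procedure}

Let $\cK$ consist of the $K$ covariates with the largest $\hat\Theta_k$. Using all $n$ observations, put $\Gamma(\mathsf B)=n^{-1}\sum_i(T_i-\mathsf B'X_{i\cK})(T_i-\mathsf B'X_{i\cK})'$ and
\[
\mathcal L(\mathsf B,\Omega)=\operatorname{tr}\{\Gamma(\mathsf B)\Omega\}-\log\det\Omega+\lambda\sum_{k\in\cK}\hat\Theta_k^{-\gamma}\sum_{j=1}^q|\mathsf B_{kj}|.
\]
Rows with $\hat\Theta_k=0$ are constrained to vanish. This is the criterion of Chen and Zhou with our statistic in the weights and their normalising factor absorbed into $\lambda$. Let $(\tilde B,\tilde\Omega)$ be any point that minimises $\mathcal L$ in each argument given the other and has value at most $\mathcal L(0,\Gamma(0)^{-1})$. A global minimiser is such a point.

\section{Large Sample Properties}

The first result replaces the deviation bound in Theorem 1(i) of Chen and Zhou. It does not use Assumption 3, and it allows $\hat\pi_k$ to be any law on $[-L,L]$ that may depend on $X_{M\setminus\{k\}}$. With $g_k=\E(Y\mid Z_k^M,J_k=1)$ and the first fold held fixed, put
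\[
\delta_k^\pi=\|J_k\cW(\hat\pi_k,\pi_k^M)\|_2,\qquad \delta_k^g=\|J_k(g_k-\hat g_k)\|_2 .
\]

\begin{theorem}\label{th:est}
Let Assumptions 1 and 2 hold. Let $M$, $\hat\pi_k$ and $\hat g_k$ be determined by the first fold, with $M\supseteq\{k:B_k\ne0\}$ and $\|\hat g_k\|_2\le1$. There is a constant $c_0$ such that, if $d\le c_0n$ and $m^{-1/2}\le\tau\le c_0$, then with probability at least $1-Cpe^{-cn\tau^2}$,
\begin{equation}\label{eq:est}
|\hat\rho_k(0)-\rho_k(M)|\le C\Big[\tau+\exp\Big\{-c\sqrt{n\log(1/\tau)/d}\Big\}+\delta_k^\pi\delta_k^g\Big]\quad\text{for all }k\le p.
\end{equation}
The exponential term is at most $\tau$ when $d\le cn/\log n$. If the covariates are independent, $\hat\pi_k$ is as in Section 3.1 and $\hat g_k=0$, the term $\delta_k^\pi\delta_k^g$ can be dropped.
\end{theorem}

The factor $\delta_k^\pi$ concerns only the law of the covariates. It does not involve the treatment, and it is zero if that law is known. With independent covariates or a known covariate law, the error is therefore of order $\sqrt{\log p/n}$ for $d\le cn/\log n$, whatever the outcome model. At that dimension the bounds $\sqrt{d/n}$ and $d/n$ of the Introduction decay only logarithmically.

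The main result no longer supposes that the conditioning set contains all variables affecting the treatment. Let $s=|\cA|\ge1$.

\medskip\noindent
\textbf{Assumption 4 (Minimal signal)}: $\min_{k\in\cA}|\rho_k|\ge\theta$ for some $\theta\in(0,1]$.

\begin{theorem}\label{th:sel}
There are constants $c_1,C_1,C_2$ with the following property. Let Assumptions 1--4 hold, with $s\le c_1n/\log n$ and
\begin{equation}\label{eq:range}
C_1\sqrt{\log(pn)/n}\le\tau\le\theta/(3C_2).
\end{equation}
Then, with probability at least $1-e^{-cn\tau^2}$,
\begin{equation}\label{eq:sep}
\max_{k\notin\cA}\hat\Theta_k\le C_2\tau\qquad\text{and}\qquad \hat\Theta_k\ge|\rho_k|-C_2\tau\ \text{ for all }k\in\cA.
\end{equation}
On this event:
\begin{enumerate}
\item[(i)] (sure screening) $\cA\subseteq\cK$ for every $K\ge s$;
\item[(ii)] (ranking consistency) $\min_{k\in\cA}\hat\Theta_k-\max_{k\notin\cA}\hat\Theta_k\ge\theta/3$;
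\item[(iii)] (exact selection) $\{k:\hat\Theta_k>C_2\tau\}=\cA$.
\end{enumerate}
If the predictors are also mutually independent, the condition on $s$ follows from the other conditions.
\end{theorem}

To compare this with Chen and Zhou, suppose that the covariates are bounded by $L$ and that the GCM denominators are bounded away from zero. Their signal condition (A1) then gives Assumption 4 with $\theta\asymp n^{-\eta}$. For $\eta<1/2$ and $\log p\le cn^{1-2\eta}$, the choice $\tau\asymp\theta$ yields their failure probability $\exp(-cn^{1-2\eta})$. It does so without (A3), and for exact selection as well as screening. The bound also covers the first step. There is no condition on the number of instruments or on the smallest nonzero $|B_k|$, and $s$ may be of order $n/\log(pn)$.

We turn to the lasso step. Let $(B^{\rm or},\Omega^{\rm or})$ be the Gaussian maximum likelihood estimator for the regression of $T$ on $X_\cA$, computed from all $n$ observations.

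\begin{theorem}\label{th:pal}
Let the conditions of Theorem~\ref{th:sel} hold and let $s\le K\le n/\log n$. Suppose that $\lambda,\gamma>0$ satisfy
\begin{equation}\label{eq:lambda}
\lambda(C_2\tau)^{-\gamma}\to\infty,\qquad \sqrt n\,s^{1/2+1/q}\,\lambda(2\theta/3)^{-\gamma}\to0 .
\end{equation}
Then $\PP(\{k:\tilde B_k\ne0\}=\cA)\to1$, and $\|\tilde B_\cA-B^{\rm or}\|_F+\|\tilde\Omega-\Omega^{\rm or}\|_F=o_p(n^{-1/2})$.
\end{theorem}

Condition \eqref{eq:lambda} always holds for $\gamma=8\log n$ and $\lambda=(3C_2\tau/2)^\gamma$. If $s$ and $\theta$ are fixed and $p$ grows polynomially, it can be met for any fixed $\gamma>1$, where Chen and Zhou require $\gamma>3$. Their Theorem 2 does not assert that the predictors are kept. This needs proof, since the predictors have zero coefficients in the treatment model. Note also that the oracle must be the reduced regression: after the instruments are removed, the error covariance is $\Sigma+\sum_{k\in\cI}B_kB_k'$ rather than $\Sigma$.

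The last result shows that the signal level and the size of the conditioning set are both optimal in order. Let $\mathfrak P$ be the class of laws that satisfy Assumptions 1--3 with independent covariates and $|Y|=1$.

\begin{theorem}\label{th:low}
(i) Let $\theta\in(0,1]$, and let $\hat\cK$ be any rule that selects at most $K$ covariates. There is a law in $\mathfrak P$ with $B=0$ and $s=1$ that satisfies Assumption 4 and under which
\[
\PP(\cA\subseteq\hat\cK)\le(Ke^{n\theta^2}/p)^{1/2}.
\]
(ii) Let $2\le d\le\min(n,p)$ and $M=\{1,\dots,d\}$. For every estimator $\check\rho$ there is a law in $\mathfrak P$ with $\cC\cup\cI=M$ under which
\[
\PP\Big(|\check\rho-\rho_1(M)|\ge\exp\big\{-18\sqrt{n\log n/d}\big\}\Big)\ge1/3 .
\]
\end{theorem}

By part (i), the signal level in \eqref{eq:range} is optimal up to a constant whenever $p$ is at least a positive power of $n$. Taking $K=1$ and selecting the largest estimate shows that the term $\sqrt{\log p/n}$ cannot be avoided in uniform estimation either. Thus, for independent covariates, $\log n\le d\le\min(c_0n,p)$ and $\log p\le n^{1-\delta}$ with $\delta>0$ fixed, Theorems~\ref{th:est} and~\ref{th:low} identify the minimax uniform error as
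\[
\sqrt{\log p/n}+\exp\big\{-\Theta\big(\sqrt{n\log n/d}\big)\big\}.
\]
In particular, if $d\log n/n\to\infty$, no estimator achieves error $n^{-\eta}$ for any $\eta>0$. The screening size $n/\log n$ recommended by Fan and Lv (2008) is thus of the largest order that can be conditioned on at a polynomial rate without an outcome model.

\section{Conclusion and Discussion}

Under a Gaussian linear treatment model, confounders and predictors can be selected at the optimal signal level without estimating the outcome regression and without a sparse treatment equation. This answers the question of Chen and Zhou about high dimensional target sets when the covariates that affect the treatment are independent.

Our assumptions and theirs are not nested. We drop the rate conditions on the regressions, but we use the treatment model in the screening step and impose Assumption 2. Theorem~\ref{th:sel} also needs independence within $\cC\cup\cI$. For dependent confounders we have only Theorem~\ref{th:est}, in which the covariate law enters through $\delta_k^\pi\delta_k^g$. Like any GCM method, the procedure is not guaranteed to find a covariate with $\rho_k=0$. The tuning uses bounds on $\kappa$ and $\nu$, the constants have not been optimised, and we have not studied performance in finite samples.

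\section*{Appendix}

We use Bernstein's inequality, the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality and the following standard facts.
\begin{enumerate}
\item[(F1)] If a variable has variance at most $\sigma^2$, its $\MoM$ is within $4\sigma\tau$ of its mean with probability at least $1-e^{-m\tau^2/8}$. Indeed, each block has at least $1/(4\tau^2)$ points, so Chebyshev's inequality makes each block accurate with probability at least $3/4$, and Hoeffding's inequality applies to the number of accurate blocks.
\item[(F2)] Suppose that a centred vector of dimension at most $cm$ has bounded sub-Gaussian constant and covariance eigenvalues bounded away from zero. With probability at least $1-2e^{-cm}$, the second moment matrix of $m$ independent copies lies between $1/2$ and $2$ times the covariance (Vershynin, 2018, Theorem 4.6.1).
\item[(F3)] An $A$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2A^2)}$ (Boucheron et al., 2013, Theorem 5.6).
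\item[(F4)] If $\xi\in\R^j$ satisfies $\E e^{u'\xi}\le e^{\sigma^2|u|^2/2}$ for all $u$, then $\E e^{|\xi|^2/(4\sigma^2)}\le2^{j/2}$. This follows by averaging over $u\sim N(0,I/(2\sigma^2))$.
\end{enumerate}

\subsection*{Proof of Theorem~\ref{th:est}}

We take $c_0$ small enough that $\omega\ge1$, and put $D=1+\exp(2\omega^2\bar w-2\omega/L)$. By \eqref{eq:tuning},
\begin{equation}\label{eq:D}
D\tau=\tau+e^{-2\omega/L},\qquad \omega/L\ge c\sqrt{n\log(1/\tau)/d}.
\end{equation}

\begin{lemma}\label{lem:an}
The following hold uniformly in $u\in\R$, $r\ge0$ and laws $\pi,\pi'$ on $[-L,L]$.
\begin{enumerate}
\item[(a)] $\Lambda$ is holomorphic near the strip $|\im z|\le1/L$. On this strip, $\Lambda$ and its partial derivatives in $(z,r)$ of order at most three are bounded by $C$. If $r\le2\bar r$, then $|\Lambda(u;r,\pi)-\Lambda(u;r,\pi')|\le Ce^{3L|u|}\cW(\pi,\pi')$.
\item[(b)] $|\Lambda^\omega(u;r,\pi)-\Lambda(u;r,\pi)|\le Ce^{-\omega/L}$.
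\item[(c)] On $\{v\ge-\bar w\}$, the function $\Lambda_v(u;r,\pi)$ is bounded by $CD$ and is $CD$-Lipschitz in $(u,r,v)$.
\item[(d)] $\E\Lambda_{v-w}(u+\sqrt w\,G;r,\pi)=\Lambda_v(u;r,\pi)$ for all $v,w\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $z=u+\mathrm iy$ with $|y|\le1/L$, the real part of $\int e^{xz-rx^2/2}d\pi$ is at least $\cos(1)\int e^{xu-rx^2/2}d\pi$. Hence each ratio $\int x^je^{xz-rx^2/2}d\pi/\int e^{xz-rx^2/2}d\pi$ has modulus at most $2L^j$. The derivatives of $\Lambda$ are polynomials in these ratios. Next,
\[
\Lambda(u;r,\pi')-\Lambda(u;r,\pi)=\frac{\int\{x-\Lambda(u;r,\pi)\}e^{xu-rx^2/2}\,d(\pi'-\pi)}{\int e^{xu-rx^2/2}\,d\pi'} .
\]
The upper integrand is $C(1+|u|)e^{L|u|}$-Lipschitz on $[-L,L]$, and the denominator is at least $ce^{-L|u|}$.

(b) We suppress $r$ and the law from the notation. Write $\cV_\omega=\cV_++\cV_-$ with $\cV_\pm(t)=(e^{\pm\mathrm i\omega t}-e^{\pm2\mathrm i\omega t})/(2\pi\omega t^2)$. On the line $\im t=\pm1/L$ we have $|\cV_\pm(t)|\le e^{-\omega/L}/|t|^2$. Since $\cV_\omega$ is even and entire, $\Lambda^\omega(u)$ equals the integral of $\Lambda(u+t)\cV_\omega(t)$ over $\im t=-1/L$. The part with $\cV_-$ is $O(e^{-\omega/L})$. In the part with $\cV_+$, move the line to $\im t=1/L$. This crosses a simple pole at $0$, where $\cV_+$ has residue $1/(2\pi\mathrm i)$. That part therefore equals $\Lambda(u)+O(e^{-\omega/L})$.

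(c) Let $F$ be one of $\Lambda,\partial_z\Lambda,\partial_z^2\Lambda,\partial_r\Lambda$, and let $F^\omega=F*\cV_\omega$, which is the corresponding derivative of $\Lambda^\omega$. In the integral defining $F^\omega(z)$, move the line of integration to the height in $[-1/L,1/L]$ closest to $\im z$. Since $|\cV_\omega(z)|\le C\omega e^{2\omega|\im z|}/(1+\omega^2|z|^2)$, we get
\[
|F^\omega(z)|\le C\exp\{2\omega(|\im z|-1/L)_+\}.
\]
For $v\ge-\bar w$ it follows that $\E|F^\omega(u+\sqrt vG)|\le C\{1+2\exp(2\omega^2\bar w-2\omega/L)\}\le CD$. This bounds $\Lambda_v$, $\partial_u\Lambda_v$, $\partial_u^2\Lambda_v$ and $\partial_r\Lambda_v$. Finally, $\Lambda_v$ is continuous in $v$, and Gaussian integration by parts gives $\partial_v\Lambda_v=\frac12\partial_u^2\Lambda_v$ for $v\ne0$.

(d) For $v\ge w$, add the variances. For $v<w$, the left side is $\E\Lambda^\omega\{u+\sqrt vG_1+\sqrt{w-v}(G_2+\mathrm iG_3)\}$ with independent standard normal $G_1,G_2,G_3$. The law of $G_2+\mathrm iG_3$ is rotation invariant, and $\Lambda^\omega$ is entire with at most exponential growth. The mean value property removes this term.
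\end{proof}

From now on the first fold is held fixed. The next lemma is stated so that it also serves for Theorem~\ref{th:sel}. Suppose that $e=T-B_M'X_M$ is independent of $X_M$ and has covariance $S\succeq\Sigma$. Then $S\preceq\E TT'\preceq qI$. Fix $k$ such that $k\in M$ or $B_k=0$, and put
\[
b_k^\circ=S^{-1}B_k,\qquad r_k^\circ=B_k'b_k^\circ\le r_k,\qquad U=J_k(Y-\hat g_k),
\]
so that $\|U\|_2\le2$. Define
\[
\psi_k(a,\pi)=\E\Big[U\big\{X_k-\Lambda\big((r_k^\circ+a)X_k+b_k^{\circ\prime}e+\sqrt aG;\ r_k^\circ+a,\ \pi\big)\big\}\Big].
\]
Let $\bar R_k(a)$ be the mean of $R_k(a)$ given the first two folds. It is a function of the pairs $(X_{iM},e_i)$ in the second fold. Let $\QQ$ be the law of these pairs when the $e_i$ are replaced by independent $N(0,S)$ vectors. The expectations that define $\bar R_k$ and $\psi_k$ are always taken under the true law.

\begin{lemma}\label{lem:eng}
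Let $d\le c_0n$, $a\in[0,\bar r]$ and $m^{-1/2}\le t\le\kappa/2$. With $\QQ$-probability at least $1-Ce^{-cmt^2}$,
\[
|\bar R_k(a)-\psi_k(a,\hat\pi_k)|\le C(Dt+e^{-\omega/L}).
\]
\end{lemma}

\begin{proof}
By (F2) we may condition on a design with $\bX'\bX\succeq(\kappa m/2)I$. Under $\QQ$,
\[
\hat B-B_M=(\bX'\bX)^{-1/2}\,\Xi\,S^{1/2},
\]
where $\Xi$ is an $|M|\times q$ standard Gaussian matrix. Also $(m-|M|)\hat S$ is Wishart with scale $S$ and $m-|M|\ge m/2$ degrees of freedom. Hence, outside an event of probability $Ce^{-cmt^2}$, we have $|\hat B_k-B_k|+\|\hat S-S\|_F\le t$ and $\|\hat B-B_M\|_F\le1$. Consequently $|\hat b_k-b_k^\circ|+|\hat r_k-r_k^\circ|\le Ct$.

Let $F(\Xi)$ be the value of $\bar R_k(a)$ when $(\hat b_k,\hat r_k)$ is replaced by $(b_k^\circ,r_k^\circ)$ in \eqref{eq:R}, with $\hat e$ unchanged. We have $h\le2|X_M|^2/(\kappa m)$, so $\|h\|_2\le C$ by (F4). We also have $\E X_MX_M'\preceq\nu^2I$. On the above event, Lemma~\ref{lem:an}(c) therefore gives
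\[
|\bar R_k(a)-F(\Xi)|\le CDt\,\|U\|_2\,\big\|1+h+|\hat e|\big\|_2\le CDt .
\]
By the same lemma, for any $\Xi_1$ and $\Xi_2$,
\[
|F(\Xi_1)-F(\Xi_2)|\le CD\big\|X_M'(\bX'\bX)^{-1/2}(\Xi_1-\Xi_2)S^{1/2}b_k^\circ\big\|_2\le CDm^{-1/2}\|\Xi_1-\Xi_2\|_F .
\]
By (F3), $|F-\E_\Xi F|\le Dt$ with probability at least $1-2e^{-cmt^2}$.

It remains to compute $\E_\Xi F$. Fix the observation from the third fold. Then $b_k^{\circ\prime}\hat e-b_k^{\circ\prime}e$ is $N(0,r_k^\circ h)$ as a function of $\Xi$. If $r_k^\circ h\le\bar w$, Lemma~\ref{lem:an}(d) shows that the average over $\Xi$ of the $\Lambda$ term is exactly
\[
\Lambda_a\big((r_k^\circ+a)X_k+b_k^{\circ\prime}e;\ r_k^\circ+a,\ \hat\pi_k\big).
\]
By Lemma~\ref{lem:an}(b), this is within $Ce^{-\omega/L}$ of the average over $G$ of the $\Lambda$ term in $\psi_k(a,\hat\pi_k)$. If $r_k^\circ h>\bar w$, then $|X_M|^2>8\nu^2d$. By (F4) this has probability at most $2^{d/2}e^{-2d}\le1/n$. By the Cauchy--Schwarz inequality it contributes at most $CDn^{-1/2}\le CDt$.
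\end{proof}

Lemma~\ref{lem:an}(c) also gives $|R_k(a)|\le CD|U|$. By (F1), with probability at least $1-e^{-m\tau^2/8}$,
\begin{equation}\label{eq:mom}
|\hat\rho_k(a)-\bar R_k(a)|\le CD\tau .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:est}]
Here $e=\epsilon$ and $S=\Sigma$, so $\QQ$ is the true law. By \eqref{eq:bayes}, and because $z_k$ is a function of $Z_k^M$,
\[
\psi_k(0,\hat\pi_k)-\rho_k(M)=\E\big[J_k(g_k-\hat g_k)\{\Lambda(z_k;r_k,\pi_k^M)-\Lambda(z_k;r_k,\hat\pi_k)\}\big].
\]
On $\{J_k=1\}$ we have $|z_k|\le\bar rL+|b_k'\epsilon|$, where $b_k'\epsilon\sim N(0,r_k)$ is independent of $X$. Lemma~\ref{lem:an}(a) and the Cauchy--Schwarz inequality bound the display by $C\delta_k^\pi\delta_k^g$. Combining this with Lemma~\ref{lem:eng} for $t=\tau$, with \eqref{eq:D} and \eqref{eq:mom}, and with a union bound over $k$ proves \eqref{eq:est}.

Since $\log(1/\tau)\le\log n$, the exponential term is at most $\tau$ when $d\le cn/\log n$. For independent covariates, $\pi_k^M$ is the law $\pi_k$ of $X_k$ given $J_k=1$. Chebyshev's inequality gives $\PP(J_k=1)\ge3/4$. So $\hat\pi_k$ is based on at least $m/2$ points except with probability $e^{-cm}$, and the DKW inequality yields
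\begin{equation}\label{eq:dkw}
\PP\{\cW(\hat\pi_k,\pi_k)>\tau\}\le Ce^{-cn\tau^2}.
\end{equation}
As $\delta_k^g\le1$ for $\hat g_k=0$, the last assertion follows.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:sel}}

Throughout, $\hat g_k=0$ and $\pi_k$ is the law of $X_k$ given $J_k=1$. Under Assumption 3, \eqref{eq:bayes} gives
\begin{equation}\label{eq:rhoL}
\rho_k=\E\big[J_kY\{X_k-\Lambda(r_kX_k+b_k'\epsilon;r_k,\pi_k)\}\big].
\end{equation}
Since $\tau\le1/(3C_2)$ and $C_2$ may be enlarged, we can assume that $\tau$ is below any given constant.

The next two lemmas concern a fixed set $M$ such that
\begin{equation}\label{eq:good}
\cA\subseteq M,\qquad |B_j|\le3\tau\ \text{ for all }j\notin M .
\end{equation}
For such a set, $e=\epsilon+V$ with $V=\sum_{j\in\cI\setminus M}B_jX_j$, and $(\epsilon,V)$ is independent of $X_M$. The variance of $V$ need not be small. Let $V^*$ be a centred Gaussian vector with the same covariance, and let $\varphi_\Sigma$ be the density of $\epsilon$. For a function $\phi$ on $\R^q$ put
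\[
f_\phi(y)=\E(\phi\varphi_\Sigma)(y-V),\qquad f_\phi^*(y)=\E(\phi\varphi_\Sigma)(y-V^*).
\]
Thus $f=f_1$ is the density of $e$, and $f^*=f_1^*$ is the $N(0,S)$ density.

\begin{lemma}\label{lem:lin}
Suppose that $\phi\ge1$, and that $\phi$ and its derivatives up to order three are bounded by a constant. There is a constant $c_2$ such that
\begin{equation}\label{eq:hel}
\int\Big(\sqrt{f_\phi}-\sqrt{f_\phi^*}\Big)^2e^{c_2|y|^2}dy\le C\tau^2 .
\end{equation}
Moreover, every event $E$ determined by the pairs $(X_{iM},e_i)$ in the second fold satisfies
\begin{equation}\label{eq:change}
\PP(E)\le e^{Cm\tau^2}\QQ(E)^{c}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\mathsf k=\phi\varphi_\Sigma$, so that $\|\nabla^3\mathsf k(y)\|\le C(1+|y|^3)\varphi_\Sigma(y)$. We have $\varphi_\Sigma^2(y-z)/\varphi_\Sigma(y)=\varphi_\Sigma(y-2z)e^{z'\Sigma^{-1}z}$. For small $c_2$ it follows that
\[
\int\frac{\|\nabla^3\mathsf k(y-z)\|^2}{\varphi_\Sigma(y)}e^{2c_2|y|^2}dy\le Ce^{C|z|^2}\quad\text{for all }z\in\R^q .
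\]
For $j\in\cI\setminus M$ let $u_j(y)=\E\mathsf k(y-B_jX_j)$ and $u_j^*(y)=\E\mathsf k(y-B_jG)$. Jensen's inequality gives $u_j^*\ge e^{-r_j/2}\varphi_\Sigma$. The variables $X_j$ and $G$ have the same first two moments. Taylor's formula with integral remainder and Minkowski's inequality therefore give
\[
\Big\{\int\frac{(u_j-u_j^*)^2}{u_j^*}e^{2c_2|y|^2}dy\Big\}^{1/2}
\le C|B_j|^3\,\E\big(|X_j|^3e^{C\tau^2X_j^2}+|G|^3e^{C\tau^2G^2}\big)\le C|B_j|^3 .
\]
Since $(\sqrt{u_j}-\sqrt{u_j^*})^2\le(u_j-u_j^*)^2/u_j^*$, the same bound holds with this smaller integrand.

Now replace the $X_j$ in $V$ by independent standard normal variables one at a time. At the step for $j$, let $V_j$ be the sum of the other terms. By \eqref{eq:B} and (F4), $\E e^{2c_2|V_j|^2}\le C$ if $c_2$ is small. The triangle inequality in $L^2$ gives
\[
\Big(\sqrt{\E u_j(y-V_j)}-\sqrt{\E u_j^*(y-V_j)}\Big)^2\le\E\Big(\sqrt{u_j}-\sqrt{u_j^*}\Big)^2(y-V_j).
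\]
Because $|y|^2\le2|y-V_j|^2+2|V_j|^2$, this step changes the square root of the convolution by at most $C|B_j|^3$ in $L^2(e^{c_2|y|^2}dy)$. The sum of these changes is at most $3C\tau\|B\|_F^2$, which proves \eqref{eq:hel}.

For $0<\alpha\le1$ and $x\ge0$,
\[
x^{1+\alpha}-1-(1+\alpha)(x-1)\le9(\sqrt x-1)^2(1+x^\alpha).
\]
Indeed, the left side is at most $\alpha(x-1)^2$, which suffices for $x\le4$, and for $x>4$ it is at most $x^{1+\alpha}$. We have $f/f^*\le Ce^{|y|^2/(2\kappa)}$, because $f$ is bounded and $\kappa I\preceq S\preceq qI$. Take $\alpha=\min(1,2\kappa c_2)$, put $x=f/f^*$ and integrate against $f^*$. By \eqref{eq:hel} with $\phi=1$, we get $\int(f/f^*)^{1+\alpha}f^*\le1+C\tau^2$. The likelihood ratio of the pairs is $\prod_if(e_i)/f^*(e_i)$, so H\"older's inequality gives \eqref{eq:change} with exponent $\alpha/(1+\alpha)$.
\end{proof}

\begin{lemma}\label{lem:id}
Let $M$ satisfy \eqref{eq:good}.
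\begin{enumerate}
\item[(a)] If $k\in M\setminus\cA$, then $|\psi_k(a,\pi_k)|\le C\tau$ for every $a\in[0,\bar r]$.
\item[(b)] If $k\in\cA$, then $|\psi_k(r_k-r_k^\circ,\pi_k)-\rho_k|\le C\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $e$ and $\epsilon$ are functions of $(T,X)$. We may therefore replace $Y$ by $\mu=\mu(T,X_\cA)$, which has $\|\mu\|_2\le1$.

(a) Let $W=B_kX_k+e$ and
\[
H(x,w)=1\{|x|\le L\}\big\{x-\E\Lambda(b_k^{\circ\prime}w+ax+\sqrt aG;\ r_k^\circ+a,\ \pi_k)\big\}.
\]
Then $|H|\le2L$ and $\psi_k(a,\pi_k)=\E\{\mu H(X_k,W)\}$. Put $N=M\setminus(\cS\cup\{k\})$. The variable $\mu$ is a function of $(W,X_N)$, and $X_N$ is independent of $(X_k,W)$. Hence
\[
|\psi_k(a,\pi_k)|\le\|\E\{H(X_k,W)\mid W\}\|_2 .
\]

Suppose for a moment that $e\sim N(0,S)$, and let $W_a=aX_k+\sqrt aG$. The likelihood of $X_k=x$ given $(W,W_a)$ is proportional to $\exp\{x(b_k^{\circ\prime}W+W_a)-(r_k^\circ+a)x^2/2\}$. So $\Lambda(b_k^{\circ\prime}W+W_a;r_k^\circ+a,\pi_k)$ is the conditional mean of $X_k$ given $(W,W_a)$ and $J_k=1$, and $\E(H\mid W)=0$. Writing $P_k$ for the law of $X_k$, we have shown that
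\[
\int H(x,w)f^*(w-B_kx)\,P_k(dx)=0\quad\text{for almost every }w.
\]

Return to the true law. Let $f_W$ be the density of $W$, and put
\[
\chi(w)^2=f_W(w)^{-1}\int\big(\sqrt f-\sqrt{f^*}\big)^2(w-B_kx)\,P_k(dx).
\]
Subtract the preceding identity from $\int H(x,w)f(w-B_kx)P_k(dx)$, and use
\[
|f-f^*|\le2\sqrt f\,\big|\sqrt f-\sqrt{f^*}\big|+\big(\sqrt f-\sqrt{f^*}\big)^2.
\]
The Cauchy--Schwarz inequality gives $|\E(H\mid W=w)|\le2L\min\{1,2\chi(w)+\chi(w)^2\}\le6L\chi(w)$. Finally, $\E\chi(W)^2=\int(\sqrt f-\sqrt{f^*})^2\le C\tau^2$ by \eqref{eq:hel}.

(b) Fix $x\in[-L,L]$ and let $\phi(y)=L+1+\Lambda(r_kx+b_k'y;r_k,\pi_k)$. By Lemma~\ref{lem:an}(a), Lemma~\ref{lem:lin} applies to $\phi$ uniformly in $x$. The ratios $\bar\phi=f_\phi/f$ and $\bar\phi^*=f_\phi^*/f^*$ lie in $[1,2L+1]$. Thus
\[
|\bar\phi-\bar\phi^*|\sqrt f\le C\Big|\sqrt{f_\phi}-\sqrt{\bar\phi^*f}\Big|\le C\Big|\sqrt{f_\phi}-\sqrt{f_\phi^*}\Big|+C\Big|\sqrt f-\sqrt{f^*}\Big|,
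\]
and \eqref{eq:hel} gives $\|\bar\phi(e)-\bar\phi^*(e)\|_2\le C\tau$.

Now $\bar\phi(e)=\E\{\phi(\epsilon)\mid e\}$, and $\bar\phi^*$ is the same conditional mean when $V$ is replaced by $V^*$. In that Gaussian model $\operatorname{Cov}(e,b_k'\epsilon)=B_k$, so $b_k'\epsilon$ given $e$ is $N(b_k^{\circ\prime}e,\,r_k-r_k^\circ)$. Therefore
\[
\bar\phi^*(e)=L+1+\E_G\Lambda\big(r_kx+b_k^{\circ\prime}e+\sqrt{r_k-r_k^\circ}\,G;\ r_k,\pi_k\big).
\]
The variable $\mu$ is a function of $(X_M,e)$, and $X_M$ is independent of $(\epsilon,e)$. Conditioning on $(X_M,e)$ in \eqref{eq:rhoL} shows that $\psi_k(r_k-r_k^\circ,\pi_k)-\rho_k=\E[J_k\mu\{\bar\phi(e)-\bar\phi^*(e)\}]$, with $x=X_k$ in $\phi$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sel}]
\emph{Population quantities.} Let $\beta_k=\E[J_kY\{X_k-\Lambda(0;0,\pi_k)\}]$, noting that $\Lambda(0;0,\pi_k)$ is the mean of $\pi_k$. By \eqref{eq:rhoL} and Lemma~\ref{lem:an}(a),
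\begin{equation}\label{eq:rb}
|\rho_k-\beta_k|\le C(r_k+\sqrt{r_k})\le C|B_k| .
\end{equation}
Since $X_\cP$ is independent of $(T,X_{\cP^c})$, the mean $\E(Y\mid T,X_{\cP^c})$ is a function of $(T,X_\cC)$. By \eqref{eq:rho}, $\rho_k=0$ for $k\notin\cA$. Assumption 3 also gives $\E X_kT=B_k$ for all $k$.

\emph{The first screening step.} By Bernstein's inequality, (F1) and \eqref{eq:dkw}, with probability at least $1-Cpe^{-cn\tau^2}$,
\[
|\hat\alpha_k-B_k|\le\tau,\qquad\cW(\hat\pi_k,\pi_k)\le\tau,\qquad|\hat\beta_k-\beta_k|\le4L\tau+4L\tau+\tau\le9L\tau\quad\text{for all }k.
\]
Fix a first fold in this event. If $k\notin\hat M$, then $|B_k|\le3\tau$ and $|\beta_k|\le19L\tau$. By \eqref{eq:rb}, $|\rho_k|\le C\tau<\theta$ when $C_2$ is large, so $k\notin\cA$. Thus $\hat M$ satisfies \eqref{eq:good}.

If $k\in\hat M\setminus\cA$, then $|B_k|>\tau$ or $|\beta_k|>L\tau$. Since $\rho_k=0$, \eqref{eq:rb} gives $|B_k|\ge c\tau$ in both cases. By \eqref{eq:B}, $|\hat M|\le s+C/\tau^2$. Using \eqref{eq:D}, choose $c_1$ so that $d\le2c_1n/\log n$ implies $e^{-\omega/L}\le\tau$, and hence $D\le2$. For large $C_1$, \eqref{eq:range} ensures that $d\le2c_1n/\log n$.

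\emph{The second screening step.} Fix $k\in\hat M$ and $a\in\mathcal G$, and apply Lemma~\ref{lem:eng} with $t=C_3\tau$. If $C_3$ is large enough, \eqref{eq:change} shows that the exceptional event has true probability at most $Ce^{-m\tau^2}$. The variable $b_k^{\circ\prime}e+\sqrt aG$ has a bounded sub-Gaussian constant, so Lemma~\ref{lem:an}(a) gives $|\psi_k(a,\hat\pi_k)-\psi_k(a,\pi_k)|\le C\tau$. Together with \eqref{eq:mom}, this yields
\[
|\hat\rho_k(a)-\psi_k(a,\pi_k)|\le C\tau\quad\text{for all }k\in\hat M,\ a\in\mathcal G .
\]
The total failure probability is at most $Cp\sqrt n\,e^{-cn\tau^2}$, which is at most $e^{-cn\tau^2/2}$ for large $C_1$.

Lemma~\ref{lem:id}(a) now gives the first inequality in \eqref{eq:sep}. The map $a\mapsto\psi_k(a,\pi_k)$ is $C$-Lipschitz, by Lemma~\ref{lem:an}(a) and Gaussian integration by parts. Some point of $\mathcal G$ lies within $\tau$ of $r_k-r_k^\circ\in[0,\bar r]$, so Lemma~\ref{lem:id}(b) gives the second inequality. Statements (i)--(iii) follow from \eqref{eq:sep} and $C_2\tau\le\theta/3$.

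\emph{The size of $\cA$.} If the predictors are independent, the variables $J_k\{X_k-\Lambda(0;0,\pi_k)\}$, $k\in\cA$, are orthogonal and have norm at most one. Bessel's inequality gives $\sum_{k\in\cA}\beta_k^2\le1$. By \eqref{eq:B} and \eqref{eq:rb}, $s\theta^2\le C$. For large $C_1$, \eqref{eq:range} then implies $s\le c_1n/\log n$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:pal}}

The vector $(X,T)$ has a bounded sub-Gaussian constant, and
\[
\E(u'X+v'T)^2\ge\kappa|u+Bv|^2+\kappa|v|^2\ge c(|u|^2+|v|^2).
\]
The fourth fold is independent of $\cK$. Applying (F2) to $(X_\cK,T)$ on that fold shows that $\Gamma(\mathsf B)\succeq cI$ for all $\mathsf B$, with probability tending to one. Let $\hat H=n^{-1}\sum_iX_{i\cA}X_{i\cA}'$. By (F2), (F4) and \eqref{eq:range}, with probability tending to one we also have
\[
\Gamma(0)\preceq CI,\qquad cI\preceq\hat H\preceq CI,\qquad\max_{k\le p}n^{-1}\sum_iX_{ik}^2\le C .
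\]
We work on these events and on \eqref{eq:sep}, so that $\cA\subseteq\cK$.

Minimisation in $\Omega$ gives $\tilde\Omega=\Gamma(\tilde B)^{-1}$. The bound on the value of $\mathcal L$ gives $\det\Gamma(\tilde B)\le\det\Gamma(0)$. Hence $cI\preceq\tilde\Omega\preceq CI$. By the Cauchy--Schwarz inequality, the derivative of the smooth part of $\mathcal L$ in $\mathsf B_{kj}$ at $(\tilde B,\tilde\Omega)$ has absolute value at most $2(\tilde\Omega_{jj}\,n^{-1}\sum_iX_{ik}^2)^{1/2}\le C$. For $k\in\cK\setminus\cA$ the penalty weight is at least $\lambda(C_2\tau)^{-\gamma}\to\infty$, so $\tilde B_k=0$.

On $\cA$ we have $\hat\Theta_k\ge2\theta/3$. The stationarity conditions then bound each entry of $2\hat H(\tilde B_\cA-B^{\rm or})\tilde\Omega$ by $\lambda(2\theta/3)^{-\gamma}$. Therefore
\[
\|\tilde B_\cA-B^{\rm or}\|_F\le\zeta:=C\sqrt s\,\lambda(2\theta/3)^{-\gamma}=o(n^{-1/2}).
\]
The two residual covariance matrices differ by $(\tilde B_\cA-B^{\rm or})'\hat H(\tilde B_\cA-B^{\rm or})$, so $\|\tilde\Omega-\Omega^{\rm or}\|_F\le C\zeta^2$.

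Finally, if $\tilde B_k=0$ for some $k\in\cA$, then $|B_k^{\rm or}|\le\zeta$. Given all the covariates, $B_k^{\rm or}$ is Gaussian with covariance $n^{-1}(\hat H^{-1})_{kk}\Sigma$. This covariance is at least $cI/n$ on the event $cI\preceq\hat H\preceq CI$, which depends only on the covariates. Since $\zeta$ is not random, the probability that $|B_k^{\rm or}|\le\zeta$ for some $k\in\cA$ is at most $Cs(\sqrt n\zeta)^q+o(1)$. This tends to zero by \eqref{eq:lambda}. \qed

\subsection*{Proof of Theorem~\ref{th:low}}

(i) Let the covariates be independent random signs, and let $T\sim N_q(0,I)$ be independent of them. Let $Y\in\{-1,1\}$ have conditional mean $\theta X_k$ under $\PP_k$ and conditional mean $0$ under $\PP_0$. Under $\PP_k$ we have $\cA=\{k\}$ and $\rho_k=\theta$. Some $k$ has $\PP_0(k\in\hat\cK)\le K/p$. The likelihood ratio of the sample has second moment $(1+\theta^2)^n$ under $\PP_0$, and the Cauchy--Schwarz inequality gives the claim.

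(ii) We take $q=1$; further treatments can be added as independent standard normal variables. Let $X_1$ be a random sign, let all other covariates be independent standard normal variables, and put $\xi=(X_2,\dots,X_d)'$. For $\vartheta\in\R^{d-1}$ and an independent $\epsilon_0\sim N(0,1)$, set
\[
W=X_1+\epsilon_0,\qquad 2T=W+\vartheta'\xi,\qquad \omega_0^2=\frac{40n\log n}{d-1},\qquad \varsigma=\frac1{10\omega_0}.
\]
Let $Y\in\{-1,1\}$ have conditional mean $0$ under $H_0$ and $\varsigma X_1\cos(\omega_0W)$ under $H_1$. Under both hypotheses give $\vartheta$ the prior $N(0,I/n)$. With prior probability tending to one, $|\vartheta|^2\le2$ and no coordinate of $\vartheta$ vanishes. Both laws then lie in $\mathfrak P$ and have $\cC\cup\cI=M$.

\emph{Separation.} Under $H_0$, $\rho_1(M)=0$. We have $\E(X_1\mid T,\xi)=\tanh W$, and $W$ has density $e^{-1/2}\varphi(w)\cosh w$, where $\varphi$ is the standard normal density. Also, $\operatorname{sech}w$ is the characteristic function of the density $\frac12\operatorname{sech}(\pi t/2)$. Hence, under $H_1$ and for every $\vartheta$,
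\begin{align*}
\rho_1(M)&=\varsigma\,\E\{\operatorname{sech}^2(W)\cos(\omega_0W)\}
=\varsigma e^{-1/2}\int\varphi(w)\operatorname{sech}(w)\cos(\omega_0w)\,dw\\
&=\frac{\varsigma e^{-1/2}}2\int e^{-(t-\omega_0)^2/2}\operatorname{sech}(\pi t/2)\,dt\ \ge\ c\,\omega_0^{-1}e^{-\pi\omega_0/2}.
\end{align*}
Since $\omega_0^2\ge40\log n$, for large $n$ this is at least $2e^{-2\omega_0}\ge2\exp\{-18\sqrt{n\log n/d}\}$.

\emph{Indistinguishability.} The sample of $(X,T)$ has the same law under both mixtures. Given this sample, $\vartheta$ is Gaussian with covariance $(nI+\sum_i\xi_i\xi_i')^{-1}$. The event $E=\{\sum_i\xi_i\xi_i'\preceq9nI\}$ has probability tending to one, because an $n\times(d-1)$ standard Gaussian matrix has expected operator norm at most $2\sqrt n$ and (F3) applies. On $E$ the posterior covariance is at least $I/(10n)$.

Given the sample of $(X,T)$, the outcomes are uniform on $\{-1,1\}^n$ under $H_0$. Under $H_1$ their density relative to the uniform law is $\E_\vartheta\prod_i\{1+\varsigma Y_iX_{i1}\cos(\omega_0W_i)\}$, where $W_i=2T_i-\vartheta'\xi_i$ and $\E_\vartheta$ is the posterior mean. By Parseval's identity, the conditional chi-squared divergence is
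\[
\chi^2=\sum_{\emptyset\ne N\subseteq\{1,\dots,n\}}\varsigma^{2|N|}\Big\{\E_\vartheta\prod_{i\in N}\cos(\omega_0W_i)\Big\}^2 .
\]
With independent random signs $\sigma_i$, the product equals $\E_\sigma\exp(\mathrm i\omega_0\sum_{i\in N}\sigma_iW_i)$. On $E$, the Gaussian characteristic function and Jensen's inequality give
\[
\Big\{\E_\vartheta\prod_{i\in N}\cos(\omega_0W_i)\Big\}^2\le\E_\sigma\exp\Big(-\frac{\omega_0^2}{10n}\Big|\sum_{i\in N}\sigma_i\xi_i\Big|^2\Big).
\]
Taking expectations over the $\xi_i$,
\[
\E(\chi^21_E)\le\sum_{j=1}^n\binom nj\varsigma^{2j}\Big(1+\frac{\omega_0^2j}{5n}\Big)^{-(d-1)/2}.
\]
For $j\le5n/\omega_0^2$, the inequality $\log(1+x)\ge x/2$ on $[0,1]$ bounds the last factor by $n^{-2j}$, so the $j$th term is at most $n^{-j}$. For larger $j$, the term is at most $(en\varsigma^2/j)^j\le(e/500)^j$. The sum is below $0.01$ for large $n$.

The two mixtures are therefore within total variation distance $0.05+o(1)$, and the two error probabilities of any test sum to at least $0.95-o(1)$. Apply this to the test that chooses the value of $\rho_1(M)$ nearer to $\check\rho$, and discard the prior event of vanishing probability on which the laws leave the class. This proves (ii). \qed

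\begin{thebibliography}{99}\small
\bibitem{BG} Bald\'e, I. and Ghosh, D. (2023). Ultra-high dimensional confounder selection algorithms comparison with application to radiomics data. arXiv:2310.06315.
\bibitem{BCH} Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. \emph{Rev. Econ. Stud.} 81, 608--650.
\bibitem{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem{Br} Brookhart, M. A., Schneeweiss, S., Rothman, K. J., Glynn, R. J., Avorn, J. and St\"urmer, T. (2006). Variable selection for propensity score models. \emph{Am. J. Epidemiol.} 163, 1149--1156.
\bibitem{CZ} Chen, J. and Zhou, Y. (2023). A new covariate selection strategy for high dimensional data in causal effect estimation with multivariate treatments. arXiv:2303.09766.
\bibitem{FL} Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B} 70, 849--911.
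\bibitem{Gu} Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
\bibitem{GYCF} Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\bibitem{HS} Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
\bibitem{KZ} Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 57, 351--386.
\bibitem{LM} Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Found. Comput. Math.} 19, 1145--1190.
\bibitem{Niu} Niu, Z., Chakraborty, A., Dukes, O. and Katsevich, E. (2024). Reconciling model-X and doubly robust approaches to conditional independence testing. \emph{Ann. Statist.} 52, 895--921.
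\bibitem{SB} Shah, R. D. and B\"uhlmann, P. (2023). Double-estimation-friendly inference for high-dimensional misspecified models. \emph{Statist. Sci.} 38, 68--91.
\bibitem{SP} Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48, 1514--1538.
\bibitem{SE} Shortreed, S. M. and Ertefaie, A. (2017). Outcome-adaptive lasso: variable selection for causal inference. \emph{Biometrics} 73, 1111--1122.
\bibitem{St} Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 4335--4358.
\bibitem{Su} Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2023). When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102.
\bibitem{Tang} Tang, D., Kong, D., Pan, W. and Wang, L. (2023). Ultra-high dimensional variable selection for doubly robust causal inference. \emph{Biometrics} 79, 903--914.
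\bibitem{Tau} Taupin, M.-L. (2001). Semi-parametric estimation in the nonlinear structural errors-in-variables model. \emph{Ann. Statist.} 29, 66--93.
\bibitem{Ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem{ZL} Zhou, F. and Li, P. (2019). A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. arXiv preprint.
\bibitem{Zou} Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.} 101, 1418--1429.
\end{thebibliography}

\end{document}
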